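\documentclass[12pt]{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Pp}{\mathsf{P}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\sign}{sign}

\begin{document}
\sloppy

\title{On Decoupling of Functions of Log-Concave Vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
{\small
Let $X$ be a log-concave random vector and $\lambda$ the largest eigenvalue of its correlation matrix. For arbitrary bounded measurable $\varphi_i$, the sum $\sum\varphi_i(X_i)$ is shown to concentrate exponentially at the scale $(\lambda\sum\|\varphi_i\|_\infty^2)^{1/2}$, with universal constants. A similar variance bound, with a constant polynomial in $d$, holds for bounded functions of overlapping blocks of at most $d$ coordinates, if each block has covariance at least the identity. The supremum norms cannot be replaced by $L_r$ norms with $r<\infty$. The proofs use the recent solution of the Kannan--Lov\'asz--Simonovits conjecture.
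}
\end{abstract}

\section{Results}

For Gaussian vectors, Grigoriev and Molchanov proved the following.

\begin{Theorem}[\cite{GM1}, \cite{GM2}]\label{old}
Let a Gaussian vector be split into disjoint blocks $X_\alpha$, each with identity covariance. Let $\sigma_0$ be the largest eigenvalue of the matrix with zero diagonal and off-diagonal entries $\|\Cov(X_\alpha,X_\beta)\|_{op}$. Then, for square-integrable $\varphi_\alpha$,
$$
\Var\sum_\alpha\varphi_\alpha(X_\alpha)\le(1+\sigma_0)\sum_\alpha\Var\varphi_\alpha(X_\alpha).
$$
For one-dimensional blocks the best constant is the largest eigenvalue of the correlation matrix, and the reverse inequality holds with the smallest one.
\end{Theorem}

Thus linear correlations control sums of \emph{arbitrary measurable} functions, which is what the risk models of \cite{CDM} require. The proof rests on Hermite expansions, and it is natural to ask how much of this survives for other laws.

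Results of this type are known for pairwise Gaussian vectors \cite{GZ} and for the uniform law on the sphere \cite{CLL}. For densities $e^{-V}$ with $aI\preceq\nabla^2V\preceq bI$, $a>0$, the upper bound with constant $b/a$ follows from \cite{ALZ}. This hypothesis excludes the uniform law on every convex body. For general log-concave laws, the Kannan--Lov\'asz--Simonovits (KLS) inequality \cite{BKL}, \cite{BaKa} covers Lipschitz functions $\varphi_i$. For indicators of half-lines, Bobkov and G\"otze \cite{BG} bound the fluctuations of a sum of $n$ terms by order $n^{2/3}$, assuming a logarithmic Sobolev inequality instead of log-concavity. These last two approaches give nothing for indicators of general Borel sets.

We show that log-concavity alone gives the scale $\sqrt n$ of independent summands, with no regularity of the functions. Below, $C$ and $c$ are positive universal constants whose values may change.

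\begin{Theorem}\label{main}
Let $X=(X_1,\dots,X_n)$ be a log-concave random vector with nonconstant coordinates, and let $\lambda$ be the largest eigenvalue of its correlation matrix. Let $\varphi_i:\R\to\R$ be bounded Borel functions, not all zero. Put
$$
F=\sum_{i=1}^n\varphi_i(X_i),\qquad \sigma^2=\sum_{i=1}^n\|\varphi_i\|_\infty^2 .
$$
Then
\begin{equation}\label{tail}
\Pp\big(|F-\E F|>r\big)\le C\exp\Big(-\frac{cr}{\sigma\sqrt\lambda}\Big),\qquad r>0.
\end{equation}
In particular, $\|F-\E F\|_p\le Cp\,\sigma\sqrt\lambda$ for $p\ge2$.
\end{Theorem}

The second result concerns blocks $X_\alpha=(X_i)_{i\in\alpha}$, which may overlap.

\begin{Theorem}\label{blocks}
Let $X$ be a log-concave random vector in $\R^n$ with $\Cov X\preceq\lambda I$. Let $\alpha$ run over a family of nonempty subsets of $\{1,\dots,n\}$ such that $|\alpha|\le d$ and $\Cov X_\alpha\succeq I$. Then, for all bounded Borel functions $\varphi_\alpha$,
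\begin{equation}\label{var}
\Var\sum_\alpha\varphi_\alpha(X_\alpha)\le
Cd^4\lambda\sum_{i=1}^n\Big(\sum_{\alpha\ni i}\|\varphi_\alpha\|_\infty\Big)^2 .
\end{equation}
\end{Theorem}

For a partition into blocks with identity covariance one may take $\lambda=1+\sigma_0$. The right side of (\ref{var}) is then at most $Cd^5(1+\sigma_0)\sum\|\varphi_\alpha\|_\infty^2$, which is a log-concave counterpart of Theorem~\ref{old}. Taking all sets of size $d$ shows that a bounded $U$-statistic of fixed order in the coordinates of an isotropic log-concave vector has variance $O(1/n)$.

\begin{Corollary}\label{cor}
Let $X$ and $\lambda$ be as in Theorem~\ref{main}, with $n\ge2$.

{\rm(a)} Let $A$ be an event of positive probability, and let $\delta_i$ be the total variation distance between the law of $X_i$ and its conditional law given $A$. Then
$$
\sum_{i=1}^n\delta_i^2\le C\lambda\log^2\frac2{\Pp(A)}.
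$$

{\rm(b)} The empirical distribution function $F_n(x)=\frac1n\#\{i:X_i\le x\}$ satisfies
$$
\E\sup_x|F_n(x)-\E F_n(x)|\le C\sqrt{\lambda/n}\,\log n .
$$
\end{Corollary}

The differences from the Gaussian case cannot be avoided.

\begin{Proposition}\label{sharp}
{\rm(a)} For $\Lambda\ge1$, $p\ge2$ and $n\ge\Lambda p^2$ there is a symmetric log-concave vector with $\lambda\le3\Lambda$ and $\|\sum\sign X_i\|_p\ge cp\sqrt{\Lambda n}$.

{\rm(b)} For every large $k$ there is a vector $X$, uniform on a convex body in $\R^{2k}$, with identity covariance and the following property. If $d$ divides $k$ and $d\le\sqrt k$, there are $k/d$ disjoint blocks of size $d$ and indicator functions $\varphi_\alpha$ with
$$
\Var\sum_\alpha\varphi_\alpha(X_\alpha)\ge ck=cd\sum_\alpha\|\varphi_\alpha\|_\infty^2 .
$$
For $d=1$ they satisfy $\sum_\alpha\|\varphi_\alpha(X_\alpha)\|_r^2\le Ck^{1-1/r}$ for $1\le r<\infty$.

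{\rm(c)} If $X$ is uniform on the centered Euclidean ball with identity covariance, then $\Var\sum X_i^2\le4$, whereas $\sum\Var X_i^2\ge cn$.
\end{Proposition}

So Theorem~\ref{main} has the optimal order in $p$ and $\lambda$, and its supremum norms cannot be replaced by $L_r$ norms. There is also no dimension-free lower estimate. For disjoint blocks the best factor in front of $\lambda\sum\|\varphi_\alpha\|^2_\infty$ lies between $cd$ and $Cd^5$. We do not determine it, and we do not prove exponential tails for blocks.

The KLS inequality enters only through (\ref{kls}) below. With the earlier bound of Klartag \cite{Kl} in its place, the proofs give both theorems with $\lambda$ replaced by $\lambda\log(n+2)$.

\section{Proof of Theorem \ref{main}}

The idea is to move one coordinate at constant speed and to compensate in the other coordinates by a motion of bounded mean square speed, so that the law of $X$ grows by at most a bounded factor. This one-sided bound is enough to integrate by parts, and so removes the derivative from $\varphi_i$. We construct the motion for a block of $m$ coordinates, since Theorem~\ref{blocks} needs it too.

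\medskip\noindent\emph{Known facts.}
Let $\kappa$ be a log-concave probability measure with covariance at most $bI$. The KLS inequality \cite[Theorem 1.1]{BKL} states that, for locally Lipschitz $g$,
\begin{equation}\label{kls}
\Var_\kappa g\le Cb\int|\nabla g|^2d\kappa .
\end{equation}
By the theorems of Buser--Ledoux and Gromov--Milman (see \cite{Mi}), it implies
\begin{gather}
\int\Big|g-\int g\,d\kappa\Big|\,d\kappa\le C\sqrt b\int|\nabla g|\,d\kappa,\label{cheeger}\\
\kappa\big(|g-\operatorname{med}g|\ge r\big)\le Ce^{-cr/\sqrt b}\quad\text{for 1-Lipschitz }g.\label{conc}
\end{gather}
Marginals of log-concave functions are log-concave (Pr\'ekopa). A centered log-concave variable $Z$ of variance $b$ has density at most $b^{-1/2}$ and satisfies $\Pp(Z\ge0)\ge1/e$ and $\Pp(|Z|\ge r)\le Ce^{-cr/\sqrt b}$; see \cite{LV}.

Let $W_1,W_2$ denote the Wasserstein distances. The $W_2$-optimal coupling of two densities $f_0,f_1$ with finite second moments is given by the Brenier map $S$, the gradient of a convex function. By \cite{Mc}, $f_0(y)=f_1(Sy)\det\nabla S(y)$ for $f_0$-almost all $y$. Also, for $0<\tau<1$ the image of $f_0$ under $y\mapsto y_\tau=(1-\tau)y+\tau Sy$ has a density $f_\tau$ with
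\begin{equation}\label{mccann}
f_\tau(y_\tau)\le f_0(y)^{1-\tau}f_1(Sy)^\tau\quad\text{for $f_0$-almost all }y.
\end{equation}
If $f_0,f_1$ are smooth and everywhere positive, then $S$ is smooth (Caffarelli; see \cite{CF}). In that case we write
$$
w(y)=Sy-y,\qquad H=\dv w-\log\det(I+\nabla w).
$$
Thus $H$ is the sum of $h(x)=x-1-\log x\ge0$ over the eigenvalues of $\nabla S$. Since $(x-1)^2\le Ch(x)(1+h(x))$ for $x>0$, the Hilbert--Schmidt norm of $\nabla w$ satisfies
\begin{equation}\label{HS}
\|\nabla w\|_{HS}^2\le CH(1+H).
\end{equation}

\medskip\noindent\emph{Reductions and notation.}
In both theorems we center $X$. In Theorem~\ref{main} we also scale each coordinate to have variance one. A bounded Borel function is a limit in probability of $C_c^\infty$ functions with the same bound, so we may take all the functions $\varphi$ in $C_c^\infty$. We may then replace $X$ by $X+\delta G$, with $G$ an independent standard normal vector, and let $\delta\to0$ at the end.

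Hence we assume that the law $\mu$ of $X$ has a smooth positive density $\rho=e^{-V}$ of this form, with $V$ convex and $\nabla V$ Lipschitz. We also have $\Cov X\preceq\lambda I$ with $\lambda\ge1$. Appending an independent normal coordinate, we may assume that no block contains all coordinates.

Write $X=(T,Y)$, where $T\in\R^m$ is a block with $\Cov T\succeq I$. Let $q$ be the density of $T$, let $t_*$ be a maximum point of $q$, and put
$$
\omega(t)=\log\frac{q(t_*)}{q(t)}\ge0 .
$$
The function $\omega$ is convex. Let $\mu_t$ be the law of $Y$ given $T=t$, with density $\rho(t,\cdot)/q(t)$, and let $\mu_*=\mu_{t_*}$.

\begin{Lemma}\label{basic}
We have $\E e^{\omega(T)/2}\le2^m$, and $\omega(s)\le6m$ for $|s|\le1/4$. For every $t$, every unit vector $\xi$ and $r\ge0$,
\begin{equation}\label{lin}
\mu_t\big(\langle\xi,y\rangle\ge r\big)\le C4^me^{\omega(t)-cr/\sqrt\lambda}.
\end{equation}
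\end{Lemma}

\begin{proof}
Integrating $\sqrt{q(t_*)q(t)}\le q((t+t_*)/2)$ gives the first claim. Hence $\Pp(\omega(T)>6m)\le2^me^{-3m}<1/10$. If $\omega(s)>6m$, then by convexity $\omega>6m$ on a half-space whose boundary passes through $s$. As $\Cov T\succeq I$, this half-space has probability at least $1/e-|s|$. Therefore $|s|>1/4$.

Put $Z=\langle\xi,Y\rangle$. The function $h(t,r)=q(t)\mu_t(\langle\xi,y\rangle\ge r)$ is log-concave and bounded by $q(t_*)$. So
$$
h\Big(\frac{t+t'}2,\frac r2\Big)\ge\sqrt{h(t,r)h(t',0)}\ge\sqrt{\frac{h(t,r)}{q(t_*)}}\;h(t',0).
$$
Integration in $t'$ gives $2^m\Pp(Z\ge r/2)\ge e^{-1}\sqrt{h(t,r)/q(t_*)}$, which implies (\ref{lin}).
\end{proof}

The next lemma bounds the distance between conditional laws independently of $n$. Its proof adapts the method of Cordero-Erausquin \cite{CE}, who combines the remainder $H$ with Cheeger's inequality.

\begin{Lemma}\label{sections}
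If $\nu$ is a probability measure with $\nu\le e^k\mu_t$, then
$$
W_1(\nu,\mu_*)\le Cm\sqrt\lambda\,\big(1+k+\omega(t)\big).
$$
\end{Lemma}

\begin{proof}
The density $d\nu/d\mu_t$ is an almost everywhere limit of smooth positive probability densities bounded by $2e^k$. So we may assume that it is smooth and positive. Let $S$ be the Brenier map from $\mu_*$ to $\nu$. The Jacobian equation and the convexity of $V$ give
\begin{align*}
-\log\det\nabla S(y)&\le k+\omega(t)+V(t_*,y)-V(t,Sy)\\
&\le k+\omega(t)-\langle\nabla_tV,t-t_*\rangle-\langle\nabla_yV,w\rangle,
\end{align*}
where the derivatives of $V$ are taken at $(t_*,y)$. Add $\dv w$ to both sides and integrate against $\mu_*$, using cutoff functions increasing to $1$. The term $\dv w-\langle\nabla_yV,w\rangle$ disappears on integration by parts. Also $\int\nabla_tV\,d\mu_*=-\nabla q(t_*)/q(t_*)=0$. Hence $\int H\,d\mu_*\le k+\omega(t)$.

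By (\ref{lin}), the covariance of $\mu_*$ is at most $C\lambda m^2I$. Apply (\ref{cheeger}) to $\langle\xi,w\rangle$ and average over a standard normal vector $\xi$. With (\ref{HS}) this yields
$$
\int\Big|w-\int w\,d\mu_*\Big|d\mu_*\le Cm\sqrt\lambda\int\|\nabla w\|_{HS}\,d\mu_*
\le Cm\sqrt\lambda\,(1+k+\omega(t)).
$$
Finally, $\int w\,d\mu_*$ is the difference of the barycenters of $\nu$ and $\mu_*$. By (\ref{lin}), each has length at most $C\sqrt\lambda(m+k+\omega(t))$.
\end{proof}

We now transport $\mu_t$ into $2\mu_s$. Projections under such a density constraint are studied in \cite{DMSV}. Here the unused capacity supplies a Lipschitz majorant for the displacement.

\begin{Lemma}\label{maps}
For $t,s\in\R^m$ there are a map $S$ and a nonempty closed set $\Gamma$ in $\R^{n-m}$ with the following properties.

{\rm(a)} $|Sy-y|\le\dist(y,\Gamma)$ for almost all $y$.

{\rm(b)} For every $t'\in\R^m$,
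$$
\|\dist(\cdot,\Gamma)\|_{L_4(\mu_{t'})}\le Cm\sqrt\lambda\,\big(1+\omega(s)+\omega(t')\big).
$$

{\rm(c)} Let $0\le\tau<1$, $t_\tau=(1-\tau)t+\tau s$ and $y_\tau=(1-\tau)y+\tau Sy$. For Borel $h\ge0$,
$$
\int h(y_\tau)\rho(t,y)\,dy\le\Big(\frac{2q(t)}{q(s)}\Big)^\tau\int h(y)\rho(t_\tau,y)\,dy .
$$
Both $Sy$ and $\dist(y,\Gamma)$ can be chosen jointly measurable in $(t,s,y)$.
\end{Lemma}

\begin{proof}
Let $\nu$ minimize $W_2(\mu_t,\nu)$ over the weakly compact set of probability measures $\nu\le2\mu_s$. Let $S$ be the Brenier map from $\mu_t$ to $\nu$. Let $\Gamma$ be the support of the probability measure $\kappa=2\mu_s-\nu$.

Suppose (a) fails. Then there are $z\in\Gamma$, $\delta>0$ and a set of positive measure on which $|Sy-y|>|y-z|+\delta$. Redirect a small part of the mass of this set to a multiple of $\kappa$ restricted to the ball of radius $\delta$ about $z$. This respects the constraint and lowers the cost, a contradiction.

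For (b), let $B=\{\dist(\cdot,\Gamma)\ge r\}$ have positive measure. Apply Lemma~\ref{sections} to $\mu_{t'}(\cdot\,|B)$ and to $\kappa\le2\mu_s$. We get
$$
r\le W_1\big(\mu_{t'}(\cdot\,|B),\kappa\big)\le
Cm\sqrt\lambda\Big(1+\omega(s)+\omega(t')+\log\frac1{\mu_{t'}(B)}\Big).
$$
This exponential tail bound gives (b).

By (\ref{mccann}) and the log-concavity of $\rho$, the density $f_\tau$ of $y_\tau$ under $\mu_t$ satisfies
$$
q(t)f_\tau(y_\tau)\le\Big(\frac{2q(t)}{q(s)}\Big)^\tau\rho(t,y)^{1-\tau}\rho(s,Sy)^\tau
\le\Big(\frac{2q(t)}{q(s)}\Big)^\tau\rho(t_\tau,y_\tau).
$$
This is (c).

The minimizing couplings form a Borel set with nonempty compact sections over $(t,s)$, so they admit a Borel selection. Its disintegration gives a measurable version of $S$. The distance is measurable because $\dist(y,\Gamma)<r$ exactly when $\kappa$ charges the open ball of radius $r$ about $y$.
\end{proof}

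The following observation takes the place of integration by parts.

\begin{Lemma}\label{positive}
Let $\delta\ge0$. Suppose that $\E h(X')\le(1+\delta)\E h(X)$ for all Borel $h\ge0$ vanishing outside a set $D$. Let $|g|\le U$, where $U$ vanishes outside $D$ and $\E U(X)<\infty$. Then
$$
|\E g(X')-\E g(X)|\le\E|U(X')-U(X)|+2\delta\,\E U(X).
$$
\end{Lemma}

\begin{proof}
Apply the hypothesis to $h=U+g$ and to $h=U-g$.
\end{proof}

We come to the main estimate. In it $m=1$, and every coordinate has variance at least one.

\begin{Lemma}\label{marginals}
Let $k\ge1$ and let $\nu\le e^k\mu$ be a probability measure. Put
$$
\delta_i=\sup\Big\{\Big|\int\varphi(x_i)\,d(\nu-\mu)\Big|:\ \varphi\text{ continuous},\ |\varphi|\le1\Big\}.
$$
Then $\sum_i\delta_i^2\le C\lambda k^2$.
\end{Lemma}

\begin{proof}
As before, we may assume that $\nu$ has a smooth positive density. Let $x+w(x)=\nabla\Psi(x)$ be the Brenier map from $\mu$ to $\nu$. Expectations and norms of functions on $\R^n$ are taken with respect to $\mu$.

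\smallskip\noindent\emph{Step 1: bounds on $w$.}
The Jacobian equation and the convexity of $V$ give $H\le k+\dv w-\langle\nabla V,w\rangle$. Let $\Theta\ge0$ be locally Lipschitz, with $\Theta,|\nabla\Theta|\in L_2(\mu)$. Integrating by parts with cutoffs, and using $H\ge0$ and $|w|\in L_2(\mu)$, we obtain
\begin{equation}\label{weighted}
\E\,\Theta H\le k\,\E\Theta+\E|\langle w,\nabla\Theta\rangle| .
\end{equation}
In particular $\E H\le k$. By (\ref{HS}),
\begin{equation}\label{bi}
\sum_ib_i^2\le Ck,\qquad\text{where}\quad b_i^2=\E\frac{|\nabla w_i|^2}{1+H}.
\end{equation}

Next we show that
\begin{equation}\label{w2}
\sum_i\|w_i\|_2^2\le C\lambda k^2 .
\end{equation}
Let $\Psi^*$ be the Legendre transform of $\Psi$. The potentials $P(x)=|x|^2-2\Psi(x)$ and $Q(z)=|z|^2-2\Psi^*(z)$ satisfy $P(x)+Q(z)\le|x-z|^2$, with equality for $z=x+w(x)$. Add a constant to $\Psi$ so that $0$ is a median of $Q$ under $\nu$. Then $B'=\{Q\ge0\}$ has $\mu(B')\ge e^{-k}/2$. The set $B=\{P\ge0\}$ contains $\{x:Q(x+w(x))\le0\}$, so $\mu(B)\ge1/2$. Moreover,
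$$
|w(x)|^2=P(x)+Q(x+w(x))\le\dist(x,B')^2+\dist(x+w(x),B)^2 .
$$
By (\ref{conc}), $\mu(\dist(\cdot,B')\ge r)$ and $\nu(\dist(\cdot,B)\ge r)$ are both at most $Ce^{k-cr/\sqrt\lambda}$. This proves (\ref{w2}).

In view of (\ref{bi}) and (\ref{w2}), it remains to prove
\begin{equation}\label{goal}
\delta_i\le C\big(\|w_i\|_2+\sqrt{\lambda k}\;b_i\big).
\end{equation}

\smallskip\noindent\emph{Step 2: moving one coordinate.}
Fix $i$, write $X=(T,Y)$ with $T=X_i$, and put $\varepsilon=\|w_i\|_2$. We may assume $0<\varepsilon\le1/2$, as otherwise (\ref{goal}) is trivial. Let $a=1/8$. By convexity and Lemma~\ref{basic},
\begin{equation}\label{inward}
\omega(s)\le6+\omega(t)\qquad\text{whenever }-2a\le s\le t .
\end{equation}
For $t\ge-a$, let $S_t,\Gamma_t$ be given by Lemma~\ref{maps} with $s=t-a$. For $t<-a$, let $S_t$ be the identity and $\Gamma_t=\R^{n-1}$. Put
$$
v=(-a,\;S_TY-Y),\qquad X^\tau=(T^\tau,Y^\tau)=X+\tau v,\qquad0\le\tau\le\varepsilon .
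$$
Integrating Lemma~\ref{maps}(c) in $t$ and using (\ref{inward}), we get
\begin{equation}\label{dom}
\E h(X^\tau)\le e^{7\tau}\E h(X)\quad\text{for all $h\ge0$ vanishing on }\{t\le-a\}.
\end{equation}

Fix a smooth $\chi:\R\to[0,1]$ which vanishes on $(-\infty,-a]$ and satisfies $\chi(t)+\chi(-t)=1$. Let $\varphi$ be continuous with $|\varphi|\le1$, and let $\Phi'=\varphi$. (Differentiating an antiderivative along a family of transformations is a classical way to estimate total variation; cf.\ \cite{DLS}.) For $x=(t,y)$ define
\begin{gather*}
\Delta(x)=\chi(t)\big[\varphi(t+w_i(x))-\varphi(t)\big],\qquad
g(x)=\chi(t)\big[\Phi(t+w_i(x))-\Phi(t)\big],\\
J=\frac1\varepsilon\int_0^\varepsilon\E\big[\chi(T^\tau)\,|v|\,|\nabla w_i(X^\tau)|\big]\,d\tau .
\end{gather*}
Step 3 shows that $J$ is finite. We have $|g|\le U:=\chi|w_i|$. For almost all $\tau$, both
$$
\Big|\frac d{d\tau}U(X^\tau)\Big|\qquad\text{and}\qquad\Big|\frac d{d\tau}g(X^\tau)+a\Delta(X^\tau)\Big|
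$$
are at most
$$
\chi(T^\tau)|v||\nabla w_i(X^\tau)|+a|\chi'(T^\tau)||w_i(X^\tau)|.
$$
By (\ref{dom}), the last term has expectation at most $C\varepsilon$. Hence $\E|U(X^\varepsilon)-U(X)|\le\varepsilon(J+C\varepsilon)$, and Lemma~\ref{positive} gives
$$
|\E g(X^\varepsilon)-\E g(X)|\le\varepsilon(J+C\varepsilon).
$$
The bound on the derivative of $g$ now yields
$$
\Big|\frac a\varepsilon\int_0^\varepsilon\E\Delta(X^\tau)\,d\tau\Big|\le2J+C\varepsilon .
$$
Lemma~\ref{positive}, applied to $|\Delta|\le2\chi$, also gives $|\E\Delta(X^\tau)-\E\Delta(X)|\le C\tau$. Therefore
\begin{equation}\label{Delta}
|\E\Delta(X)|\le C(\varepsilon+J).
\end{equation}

\smallskip\noindent\emph{Step 3: the estimate of $J$.}
Since $\tau\le1/2$, Lemma~\ref{maps}(a) implies $|S_TY-Y|\le2\dist(Y^\tau,\Gamma_T)$. Thus
$$
|v|^2\le\theta(T^\tau+a\tau,Y^\tau),\qquad\text{where}\quad\theta(t,y)=1+4\dist(y,\Gamma_t)^2 .
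$$
The Cauchy--Schwarz inequality and (\ref{dom}) give
\begin{equation}\label{J}
J^2\le Cb_i^2\;\E\,\Theta(1+H),\qquad\text{where}\quad
\Theta(t,y)=\frac1\varepsilon\int_0^\varepsilon\theta(t+a\tau,y)\,d\tau .
\end{equation}
We know nothing about the regularity of $\Gamma_t$ in $t$. However, $\theta$ is locally bounded by Lemma~\ref{maps}(b), so its average $\Theta$ is locally Lipschitz. Almost everywhere,
$$
\partial_t\Theta=\frac{\theta(t+a\varepsilon,y)-\theta(t,y)}{a\varepsilon},\qquad
|\nabla_y\Theta|\le\frac8\varepsilon\int_0^\varepsilon\dist(y,\Gamma_{t+a\tau})\,d\tau .
$$
If $t+a\tau<-a$, the distance to $\Gamma_{t+a\tau}$ vanishes. Otherwise this set was constructed with $s=t+a\tau-a\in[-2a,t]$. By Lemma~\ref{maps}(b), (\ref{inward}) and Lemma~\ref{basic},
$$
\E\dist(Y,\Gamma_{T+a\tau})^4\le C\lambda^2\,\E(1+\omega(T))^4\le C\lambda^2,\qquad0\le\tau\le\varepsilon .
$$
It follows that
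$$
\|\Theta\|_2\le C\lambda,\qquad\|\partial_t\Theta\|_2\le C\lambda/\varepsilon,\qquad\|\nabla_y\Theta\|_2\le C\sqrt\lambda.
$$
In (\ref{weighted}) the large derivative $\partial_t\Theta$ is multiplied only by $w_i$, whose norm is $\varepsilon$. So, by (\ref{w2}),
$$
\E\,\Theta H\le k\|\Theta\|_2+\|w_i\|_2\|\partial_t\Theta\|_2+\|w\|_2\|\nabla_y\Theta\|_2\le C\lambda k .
$$
Now (\ref{J}) gives $J\le C\sqrt{\lambda k}\,b_i$, and (\ref{Delta}) bounds $|\E\Delta(X)|$ by the right side of (\ref{goal}).

The same argument, applied to $-X$, gives this bound with $\chi(-t)$ in place of $\chi(t)$. Since $X+w(X)$ has law $\nu$, adding the two bounds proves (\ref{goal}).
\end{proof}

To finish the proof of the theorem, suppose that $A=\{F-\E F>r\}$ has positive probability. Apply Lemma~\ref{marginals} to $\nu=\mu(\cdot\,|A)$:
$$
r\le\int F\,d(\nu-\mu)\le\sum_i\|\varphi_i\|_\infty\delta_i\le C\sigma\sqrt\lambda\Big(1+\log\frac1{\mu(A)}\Big).
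$$
Together with the same estimate for $-F$, this is (\ref{tail}). $\Box$

\section{Proof of Theorem \ref{blocks}}

We keep the reductions and notation of the previous section.

\begin{Lemma}\label{parts}
Let $T\in\R^m$ be a block of $X$ with $\Cov T\succeq I$. For $\varphi\in C_c^\infty(\R^m)$, $u\in C_c^\infty(\R^n)$ and $1\le j\le m$,
$$
\big|\E\,\partial_j\varphi(T)\,u(X)\big|\le C\|\varphi\|_\infty\big(m\|u\|_2+m^2\sqrt\lambda\,\|\nabla u\|_2\big).
$$
\end{Lemma}

\begin{proof}
Let $\|\varphi\|_\infty\le1$ and fix $s$ with $|s|\le1/4$. Let $S_t$ be the map of Lemma~\ref{maps} for the pair $(t,s)$, and put $v=(s-T,\,S_TY-Y)$. Lemmas~\ref{basic} and~\ref{maps}(a),(b) give $\|v\|_2\le Cm^2\sqrt\lambda$. Integrate Lemma~\ref{maps}(c) in $t$ and change variables to $t_\tau$. For $h\ge0$ and $0\le\tau\le1/2$ we get
$$
\E h(X+\tau v)\le(1-\tau)^{-m}(2e^{6m})^\tau\,\E h(X)\le e^{9m\tau}\E h(X).
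$$
Apply Lemma~\ref{positive} with $g(t,y)=\varphi(t)u(t,y)$ and $U=|u|$. Divide by $\tau$ and let $\tau\to0$. By dominated convergence,
$$
\big|\E\big[\langle s-T,\nabla\varphi(T)\rangle u+\varphi(T)\langle v,\nabla u\rangle\big]\big|
\le\E|v||\nabla u|+18m\,\E|u| .
$$
Hence
$$
|\E\langle s-T,\nabla\varphi(T)\rangle u|\le2\|v\|_2\|\nabla u\|_2+18m\|u\|_2.
$$
Use this for $s=e_j/4$ and for $s=0$, and subtract.
\end{proof}

The rest is the duality argument based on Bochner's formula, as in \cite{BK}. Let $L\psi=\dv\nabla\psi-\langle\nabla V,\nabla\psi\rangle$ for $\psi\in C_c^\infty(\R^n)$. The convexity of $V$ and (\ref{kls}) give, respectively,
$$
\sum_i\|\nabla\partial_i\psi\|_2^2\le\|L\psi\|_2^2,\qquad
\sum_i\|\partial_i\psi\|_2^2\le C\lambda\|L\psi\|_2^2 .
$$
Put $F=\sum_\alpha\varphi_\alpha(X_\alpha)$ and $c_i=\sum_{\alpha\ni i}\|\varphi_\alpha\|_\infty$. By Lemma~\ref{parts},
\begin{align*}
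|\E\,F\,L\psi|=\Big|\sum_\alpha\sum_{i\in\alpha}\E\,\partial_i\varphi_\alpha\,\partial_i\psi\Big|
&\le C\sum_ic_i\big(d\|\partial_i\psi\|_2+d^2\sqrt\lambda\,\|\nabla\partial_i\psi\|_2\big)\\
&\le Cd^2\sqrt\lambda\Big(\sum_ic_i^2\Big)^{1/2}\|L\psi\|_2 .
\end{align*}
The functions $L\psi$ are dense in the subspace of mean zero functions in $L_2(\mu)$; see \cite{CFM}. This proves (\ref{var}). $\Box$

\section{Proof of Corollary \ref{cor}}

(a) Choose Borel sets $B_i$ with $\Pp(X_i\in B_i|A)-\Pp(X_i\in B_i)=\delta_i$, and let $\varphi_i=\delta_i1_{B_i}$. Then $\sigma^2=\sum\delta_i^2=\E(F-\E F\,|A)$. By (\ref{tail}), the last quantity is at most $C\sigma\sqrt\lambda\log(2/\Pp(A))$.

(b) For an interval $I$ let $Z(I)=\sum_i\big(1_I(X_i)-\Pp(X_i\in I)\big)$. Given finitely many disjoint intervals, apply Theorem~\ref{main} with every $\varphi_i$ equal to $\sum_I\pm1_I$, and average over the signs. This gives $\sum_I\E Z(I)^2\le C\lambda n$, and so $\E\max_I|Z(I)|\le C\sqrt{\lambda n}$.

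The function $\E F_n$ is continuous. For $1\le l\le\lceil\log_2n\rceil$, take nested partitions of $\R$ into $2^l$ intervals of equal mass with respect to it. A half-line ending at a division point is a union of at most one interval from each partition. By monotonicity, the supremum in (b) exceeds the maximum over the division points by at most $1/n$. Summing over $l$ completes the proof. $\Box$

\section{Proof of Proposition \ref{sharp}}

(a) Let $X_i=G_i+\delta W$ with $\delta=\sqrt{\Lambda/n}$. Here the $G_i$ are standard normal, $W$ has density $e^{-|x|}/2$, and all are independent. The vector $X$ is log-concave, and $\lambda\le1+2n\delta^2\le3\Lambda$. Since $\delta p\le1$, on the event $\{W\ge p\}$ we have $\E(\sum\sign X_i\,|W)\ge cn\delta p$. This event has probability $e^{-p}/2$, and Jensen's inequality gives the claim.

(b) Let $X$ be uniform on
$$
\{(x,x')\in\R^k\times\R^k:\ \|x\|_\infty+\|x'\|_\infty\le2\}.
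$$
By symmetry its covariance is a multiple of the identity, and rescaling does not affect the claim. Let $R=\max_{i\le k}|X_i|$. Its density is proportional to $r^{k-1}(2-r)^k$ on $[0,2]$. So $\E|R-1|\le Ck^{-1/2}$, and $\sqrt k(R-1)$ converges in law to a nondegenerate normal variable. Given $R$, one of the first $k$ coordinates, chosen uniformly, equals $\pm R$. The others are independent and uniform on $[-R,R]$.

Split these $k$ coordinates into blocks of size $d$, and let $\varphi_\alpha$ be the indicator of $\{\max_{i\in\alpha}|x_i|>1\}$. The sum $F$ vanishes if $R\le1$. If $R\ge1+k^{-1/2}$, then
$$
\E(F|R)\ge\frac kd\,(1-R^{-d})\ge c\sqrt k .
$$
Both events have probability at least $c$, so $\Var F\ge ck$. For $d=1$ we have $\Pp(|X_i|>1)\le1/k+\E|R-1|\le Ck^{-1/2}$, which gives the bound on the $L_r$ norms.

(c) The ball has radius $\sqrt{n+2}$. Direct integration gives $\Var|X|^2=4n/(n+4)$ and $\Var X_i^2=(2n+2)/(n+4)$. $\Box$

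\end{document}
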